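# Sharp iteration bounds for inner approximations of fully convex bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\varepsilon$-relaxed value function reformulation of optimistic bilevel problems with a convex upper level objective, a fully convex lower level objective with Lipschitz gradient, and fixed compact convex feasible sets. The algorithm of Lampariello and Sagratella moves, at each iteration, inside a convex subset of the relaxed feasible set that contains the current point. We determine the smallest worst-case number of iterations with which any method of this kind can reach a $\rho$-KKT point from a prescribed bilevel feasible point. Diameters, gradients and the Lipschitz constant are bounded, while the dimension is free.

If the upper level objective may never increase, the answer has order $\min\{(\varepsilon\rho)^{-1},(\varepsilon\rho^3\log(1/\rho))^{-1/2}\}$. If it only has to stay below its initial value, the order is $\varepsilon^{-1/2}\rho^{-1}$. With no requirement on it, the order is $\varepsilon^{-1/2}$. The lower bounds hold for methods with full knowledge of the data, on instances with a quadratic lower level objective and $O(\log(1/\rho))$ variables. The matching upper bounds count iterations only, not the work needed to choose them.

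**Keywords** Bilevel programming · Inner convex approximation · Iteration complexity · Lower bounds

## 1 Introduction

When the follower's objective in a bilevel program is jointly convex in all variables, the lower level value function is convex. Lampariello and Sagratella [12] use this fact to obtain a practical method. They relax the value function constraint by $\varepsilon>0$ and linearize the value function at the current point. This gives a convex set that contains the current point and lies in the relaxed feasible set, and the next iterate is chosen in it. For fixed $\varepsilon$, the step length falls below $\rho$ within $O(\rho^{-2})$ iterations [12, Theorem B.1 (ii)].

Many features of this method can be changed. One may tune the proximal parameter and the step-size, alter the term that convexifies the follower's objective [12, Example 1], linearize at another point, or use a better convex subset altogether. All these variants are inner approximation methods, in the tradition of [7, 13]. We ask how much can be gained in this way, in terms of both $\varepsilon$ and the accuracy $\rho$ in the KKT conditions.

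The answer depends on what is required of the upper level objective $F$ along the iterates $z^k$. Under the convexity, smoothness and boundedness assumptions of Sect. 2, with small $\rho$ and unrestricted dimension, it is as follows.

| Requirement | Optimal worst-case number of iterations |
|---|---|
| none | $\Theta\big(\varepsilon^{-1/2}\big)$ |
| $F(z^k)\le F(z^0)$ | $\Theta\big(\varepsilon^{-1/2}\rho^{-1}\big)$ |
| $F(z^{k+1})\le F(z^k)$ | $\Theta\big(\min\{(\varepsilon\rho)^{-1},\,(\varepsilon\rho^3\log(1/\rho))^{-1/2}\}\big)$ |

The last line is the main result, and its lower bound applies to the algorithms of [12] with exact subproblem solutions. For $\rho=\varepsilon$ it reads $\Theta(\varepsilon^{-2}/\sqrt{\log(1/\varepsilon)})$. For $\rho\log(1/\rho)\le\varepsilon$, insisting on descent at every step costs a factor of order $\varepsilon^{-1/2}$ over the second line.

To our knowledge, no lower bound for this whole class of bilevel methods was available. The worst-case examples for the difference-of-convex algorithm in [1, 10] concern one specific iteration and involve no relaxation parameter. Oracle lower bounds such as [5, 6] rely on hiding the data from the method, whereas here the method may know the instance completely. The approach of [12] has been extended to nonsmooth problems through penalization [16], and a first-order complexity bound for a related relaxation, at a fixed relaxation level, is proved in [2]. Penalty methods can leave the relaxed feasible set, so our lower bounds do not apply to them.

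Our bounds count the segments of a polygonal path in a prescribed region. This idea comes from the study of interior point methods [3, 4]. The first line of the table is elementary and is akin to the $\Theta(\varepsilon^{-1/2})$ bounds for approximate solution paths in [9]. Long, gently sloping valleys are a classical device in lower bounds [15]. The new ingredient is a valley that is expensive to traverse at every objective level, together with a barrier argument that matches its cost, logarithm included.

Sect. 2 defines the class of methods and gives a first example. In Sect. 3 we construct the hard instances, and in Sect. 4 we prove the matching upper bounds. A geometric lemma is deferred to Appendix A.

Norms are Euclidean, logarithms are natural, $v_+=\max\{v,0\}$, and $N_Z(z)$ is the normal cone of convex analysis. We write $\nabla_1$ and $\nabla_2$ for the gradients with respect to the upper and lower level variables.

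## 2 Inner approximation methods for the relaxed problem

Let $X\subset\mathbb R^{n_0}$ and $U\subset\mathbb R^{n_1}$ be nonempty, compact and convex. Put $Z=X\times U$ and $z=(x,y)$. Given continuously differentiable functions $F,f:\mathbb R^{n_0}\times\mathbb R^{n_1}\to\mathbb R$, define

$$\varphi(x)=\min_{w\in U}f(x,w),\qquad S(x)=\operatorname*{arg\,min}_{w\in U}f(x,w),\qquad g(z)=f(x,y)-\varphi(x).$$

The relaxed bilevel problem is

$$\text{minimize } F(z)\quad\text{s.t.}\quad z\in W_\varepsilon=\{z\in Z: g(z)\le\varepsilon\}.\tag{SBP$_\varepsilon$}$$

Throughout, $0<\varepsilon\le1/2$, and the following assumptions hold for some $K\ge1$:

- **(A1)** $F$ is convex on $Z$, and $f$ is convex on $O\times U$ for an open convex set $O\supset X$;
- **(A2)** $\operatorname{diam}Z\le K$, the gradients of $F$ and $f$ have norm at most $K$ on $Z$, and $\nabla f$ is $K$-Lipschitz on $Z$.

Assumption (A1) is the setting of [12], and (A2) makes it quantitative. By [12, Proposition 1], $\varphi$ is convex and continuously differentiable on $O$, with

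$$\nabla\varphi(x)=\nabla_1f(x,w)\quad\text{for every }w\in S(x).\tag{1}$$

**Definition 1** (*$\rho$-KKT point*) A point $z\in W_\varepsilon$ is a $\rho$-KKT point if there is $\lambda\ge0$ such that

$$\operatorname{dist}\big(0,\nabla F(z)+\lambda\nabla g(z)+N_Z(z)\big)\le\rho,\qquad\lambda(\varepsilon-g(z))\le\rho.\tag{2}$$

For $\rho=0$ these are the stationary points of [12, Definition 3]. They include all solutions of (SBP$_\varepsilon$) [12, Sect. 2]. We use the first condition in (2) in the following form: every $C^1$ curve $z(\theta)\in Z$, defined for small $\theta\ge0$ with $z(0)=z$, satisfies

$$\frac{d}{d\theta}(F+\lambda g)(z(\theta))\Big|_{\theta=0}\ge-\rho\|\dot z(0)\|.\tag{3}$$

**Definition 2** (*Inner sequence*) Let $z^0=(x^0,y^0)$ be given, with $x^0\in X$ and $y^0\in S(x^0)$. We call $z^0,\dots,z^N$ an *inner sequence* if each pair $z^k,z^{k+1}$ lies in a convex subset of $W_\varepsilon$. It is *level-bounded* if $F(z^k)\le F(z^0)$ for all $k$, and *monotone* if $F(z^{k+1})\le F(z^k)$ for all $k$.

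Nothing is assumed about how the points are computed. Monotone sequences are level-bounded, and so are those accepted by nonmonotone rules of the type introduced in [11].

The convex sets used in [12] are

$$D(\bar x)=\{z\in Z: f(x,y)\le\varphi(\bar x)+\nabla\varphi(\bar x)^T(x-\bar x)+\varepsilon\}\subset W_\varepsilon .$$

Algorithm 1 of [12] starts as in Definition 2 and takes $z^{k+1}$ to minimize $F+\frac\tau2\|\cdot-z^k\|^2$ over $D(x^k)$, which contains $z^k$. It therefore generates monotone inner sequences, as does Algorithm 2 of [12] with exact subproblem solutions. Adding a function of $x$ to $f$ changes $D(\bar x)$, but changes neither $W_\varepsilon$ nor (2).

**Remark 1** Let $\lambda$ be the multiplier in the subproblem above. The Slater point $(x^k,w)$ with $w\in S(x^k)$ gives $\lambda\varepsilon\le K^2(1+\tau/2)$. If $\nabla\varphi$ is $L$-Lipschitz, the two residuals in (2) at $z^{k+1}$ are at most $(\tau+\lambda L)\|z^{k+1}-z^k\|$ and $\frac{\lambda L}2\|z^{k+1}-z^k\|^2$. In this case, for fixed $\varepsilon$, the descent inequality [12, (13)] yields a $\rho$-KKT point in $O(\rho^{-2})$ iterations.

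Even a very regular problem can force all inner sequences to be long.

**Example 1** Let $X=[-1,1]$, let $U$ be the unit disc, and set

$$F(z)=x,\qquad f(x,y)=\tfrac12\|y-(x,2)\|^2,\qquad x^0=1.$$

The follower's unique solution is $w=(x,2)/\|(x,2)\|$, and $\nabla_1g(z)=w_1-y_1$ by (1).

Let $z$ be a $\rho$-KKT point with $\rho<1/2$. Since $\nabla_2f(z)^T(y-w)\ge\|y-w\|^2$, moving $y$ towards $w$ in (3) gives $\lambda\|y-w\|\le\rho$. If $x>-1$, decreasing $x$ in (3) gives $1\le\rho+\lambda|w_1-y_1|\le2\rho$, which is false. Hence $x=-1$. Since $g(z)\ge\frac12\|y-w\|^2$, it follows that $\|y-y^0\|\ge2/\sqrt5-\sqrt{2\varepsilon}$.

On the other hand, writing $\nu=\|(x,2)\|\ge2$, every $z\in W_\varepsilon$ satisfies

$$\varepsilon\ge\tfrac12(\nu-\|y\|)^2-\tfrac12(\nu-1)^2\ge1-\|y\|.$$

A segment in the annulus $1-\varepsilon\le\|y\|\le1$ has length at most $2\sqrt{2\varepsilon}$. Thus every inner sequence that ends at a $\rho$-KKT point has

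$$N\ge\max\Big\{1,\frac1{\sqrt{10\,\varepsilon}}-\frac12\Big\}.\qquad\square$$

## 3 A family of hard instances

Our instances live on a long tube folded into a ball of fixed radius. In the next lemma, proved in Appendix A, $s$ is the position along the tube and $d$ is the squared distance from its axis.

**Lemma 1** *There is an absolute constant $C_0\ge2$ with the following property. For every $T\ge2$ there are $n\le C_0\log T$, an open set $\Omega\subset\{q\in\mathbb R^n:\|q\|<C_0-1\}$ and smooth functions $s,d:\Omega\to\mathbb R$ such that:*

(i) *the gradients and Hessians of $s$ and $d$ have norm at most $C_0$;*

(ii) *$\nabla s^T\nabla d=0$, $\|\nabla s\|\ge1/C_0$ and $\|\nabla d\|^2=4d$;*

(iii) *the set $Q'=\{q\in\Omega:d\le5,\ |s|\le T+1\}$ is compact and contains a point $q^0$ with $s=d=0$.*

In this section $C$ denotes absolute constants, whose value may change. Fix a slope $\sigma>0$, smaller than a suitable absolute constant, and a parameter $\delta\in[\varepsilon,1]$. Put

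$$T=1/\sigma,\qquad H=2\log(1/\sigma),\qquad\ell=\sqrt{\varepsilon\delta}\in[\varepsilon,\delta].$$

Apply Lemma 1 and let

$$Q=\{q\in\Omega:d\le4,\ |s|\le T\},\qquad Q^\circ=\{q\in\Omega:d<4,\ |s|<T\}.$$

Consider the following functions of $q\in\Omega$:

$$h=\sigma(d-s),\qquad m=\frac1{1+\exp(H\sin(s/H))},\qquad\kappa=(d-1)_+^2\Big(1+47\sin^2\frac s{\sqrt\varepsilon}\Big)-1,$$

$$\zeta_1=\ell\sin\frac s\ell,\qquad\zeta_2=\sqrt\varepsilon\sin\frac d{\sqrt\varepsilon}.$$

As a function of $s$, $m$ satisfies

$$|m'|\le m(1-m),\qquad|m''|\le1.\tag{4}$$

Multiply the five functions by a cutoff $\chi_1(d)\chi_2(s)\in[0,1]$ that equals one on $Q$, is supported in $Q'$, and has first and second derivatives bounded by $C$. Extend the products by zero to $\mathbb R^n$, keeping their names. The formulas above remain valid on $Q$. All five functions are bounded by $C$, and $0\le m\le1$. By Lemma 1 (i), the gradients of $h,m,\kappa,\zeta_1,\zeta_2$ are Lipschitz with respective constants

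$$C,\qquad C,\qquad C/\varepsilon,\qquad C/\ell,\qquad C/\sqrt\varepsilon.\tag{5}$$

The leader chooses $x$ in $X=\{x\in\mathbb R^n:\|x\|\le C_0\}$, and the follower chooses $y=(q,r,t,v,u_1,u_2)\in\mathbb R^{n+5}$. For an absolute constant $\beta\ge1$ fixed below, the objectives are

$$F(z)=t+v_+^2,\qquad f(x,y)=\beta\|2x-q\|^2+r.\tag{6}$$

With the abbreviations

$$a=1+\frac{\beta\|q\|^2-r}\varepsilon,\qquad E=t-h(q),$$

we define $U$ by $q\in X$, by box constraints $|r|,|t|,|v|,|u_1|,|u_2|\le K_1$, and by

$$\delta a\le E,\qquad\delta a+E\le2\delta+1-m(q),\tag{7}$$

$$a+\frac{20\delta}\ell|u_1-\zeta_1(q)|\le E+m(q),\tag{8}$$

$$a+4|v-\kappa(q)|\le1,\qquad a+\frac2{\sqrt\varepsilon}|u_2-\zeta_2(q)|\le1.\tag{9}$$

The mechanism is as follows. The function $h$ is a gently sloping floor for $t$, and two kinds of zones alternate along the tube. Where $m$ is close to one, (7) holds $t$ near the floor. A sequence must then either let $F$ drop to the floor or keep $v$ positive, and the latter is possible only along a strongly corrugated wall. Where $m$ is close to zero, (8) forces a sequence that has dropped to the floor to follow the fine oscillations of $\zeta_1$. The transitions have length of order $H$ so that (4) holds, which prevents them from creating approximate KKT points.

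**Proposition 1** *The absolute constants $\beta$ and $K_1$ can be chosen so that the following claims hold.*

(i) *Assumptions (A1) and (A2) are satisfied with an absolute constant $K$.*

(ii) *On $Z$ we have $g=2\beta\|x-q\|^2+\varepsilon(1-a)$. On $W_\varepsilon$ we have $0\le a\le1$, $0\le E\le3$ and $\|x-q\|\le1$, and the box constraints are inactive.*

(iii) *For $x^0=q^0$ there is $y^0\in S(x^0)$ with $q$-component $q^0$ and $F(z^0)\le2$.*

*Proof* Split each absolute value into two inequalities. Every constraint in (7)–(9) then has the form

$$c\,a+\psi(q)+(\text{an affine function})\le0,$$

with $c=\delta$ in (7) and $c=1$ otherwise. By (5), $\delta\ge\varepsilon$ and $\delta/\ell^2=1/\varepsilon$, the gradient of $\psi$ is $(Cc/\varepsilon)$-Lipschitz. The Hessian of $c\,a$ in $q$ is $(2\beta c/\varepsilon)I$, and $a$ is affine in $r$. Thus $U$ is convex for a large absolute $\beta$.

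Suppose that $q\in X$, $a\ge0$ and (7)–(9) hold. Then $a\le1$ and $0\le E\le3$, and each of $|u_1-\zeta_1|$, $|u_2-\zeta_2|$ and $|v-\kappa|$ is at most one. All variables are therefore bounded by an absolute constant, and we take $K_1$ larger than it.

Expanding (6) gives

$$f=2\beta\|x\|^2+2\beta\|x-q\|^2+\varepsilon(1-a),$$

and $a\le1$ on $U$ by (9). For $x\in X$, the point given by

$$q=x,\quad a=1,\quad E=\delta+1-m(x),\quad v=\kappa(x),\quad u_1=\zeta_1(x),\quad u_2=\zeta_2(x)$$

belongs to $U$. It is thus in $S(x)$, and $\varphi(x)=2\beta\|x\|^2$. Claims (i) and (ii) follow. At $x=q^0$ this point has $t\le2$ and $v=-1$, which proves (iii). $\square$

**Proposition 2** *There is an absolute constant $C_1\ge1$ such that, if $0<\rho\le\sigma/C_1$, no $\rho$-KKT point has $q\in Q^\circ$.*

*Proof* Let $z$ be a $\rho$-KKT point with multiplier $\lambda$ and $q\in Q^\circ$. Note that $x$ and $q$ are interior to $X$. Moving $x$ towards $q$ in (3) gives $4\lambda\beta\|x-q\|^2\le\rho\|x-q\|\le\rho$. The second condition in (2) then yields

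$$\lambda\varepsilon a=\lambda(\varepsilon-g)+2\lambda\beta\|x-q\|^2\le2\rho.\tag{10}$$

We now describe a curve $z(\theta)$ by prescribing $q$, $x-q$, $a$, $E$, $v-\kappa$, $u_1-\zeta_1$ and $u_2-\zeta_2$, which together determine $z$. There are two cases.

Suppose $d(q)\ge1$. Let $\dot q=-\nabla d/\|\nabla d\|^2$ and keep the other six quantities fixed. Then $\dot d=-1$ and $s$ is constant, so $m$ is constant. The curve stays in $Z$, and $g$ does not change. Since $\dot\kappa\le0$, we have $\dot F=-\sigma+2v_+\dot\kappa\le-\sigma$.

Suppose $d(q)<1$. Let $\dot q=\nabla s/\|\nabla s\|^2$, so that $\dot s=1$, while $d$, $\zeta_2$ and $\kappa=-1$ are constant. Keep $x-q$, $v$ and $u_2$ fixed, and multiply $a$, $E$ and $u_1-\zeta_1$ by $e^{-\theta}$. By (4), both $m$ and $1-m$ remain at least $e^{-\theta}$ times their initial values. Hence (7) and (8) are preserved, and so is (9) because $a\ge0$. At $\theta=0$ we have $\dot F=-\sigma-E\le-\sigma$ and, by (10), $\lambda\dot g=\lambda\varepsilon a\le2\rho$.

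In both cases $\|\dot z(0)\|\le C$. Indeed, $\|\dot q\|\le C_0$, and the only large first derivative among the five functions is that of $\kappa$ with respect to $s$. It plays no role in the first case and vanishes in the second. Thus (3) gives $\sigma\le(C+2)\rho$, and it suffices to take $C_1=C+3$. $\square$

**Theorem 3.1** *There are absolute constants $K_0,c,\rho_0>0$ such that, for all $\varepsilon\in(0,1/2]$ and $\rho\in(0,\rho_0]$, each claim below holds for some instance and starting point. The instance has objectives (6) and $O(\log(1/\rho))$ variables, and it satisfies (A1) and (A2) with $K=K_0$.*

(i) *Every level-bounded inner sequence that ends at a $\rho$-KKT point has*

$$N\ge\frac c{\rho\sqrt\varepsilon}.$$

(ii) *Every monotone inner sequence that ends at a $\rho$-KKT point has*

$$N\ge\frac c{\rho\sqrt{\varepsilon\,(\varepsilon+\rho\log(1/\rho))}}.$$

*Proof* Take $\sigma=C_1\rho$ and the starting point of Proposition 1 (iii). For small $\rho_0$ we have $H\ge4C_0^2\ge16$ and $T\ge8\pi H$. In particular, $\sigma H\le1/2$.

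Consider a level-bounded inner sequence that ends at a $\rho$-KKT point. Join its points, which we call vertices, into a polygonal path in $W_\varepsilon$. By convexity, $F\le2$ on the path. While $q\in Q$, we have $t\ge h\ge-1$, so $v\le\sqrt3$ and $\kappa<2$ by (9). That is,

$$(d-1)_+^2\Big(1+47\sin^2\frac s{\sqrt\varepsilon}\Big)<3.\tag{11}$$

In particular, $d<3$. By Proposition 2 the path must leave $Q^\circ$, and at its first exit $|s|=T$. We keep only the part of the path up to that time.

A *sign change* of a coordinate is a time interval at whose ends the coordinate has strictly opposite signs. The first zero in such an interval is the only zero on the segment along which it is reached. Hence a coordinate has at most $N$ sign changes with disjoint interiors.

We also use a simple count. Suppose that $s$ sweeps an interval of length $\Lambda$ while $|u_1-\zeta_1|\le\ell/2$. At the first visits to successive extrema of $\sin(s/\ell)$, the coordinate $u_1$ has alternating signs. It therefore has at least $\Lambda/(\pi\ell)-2$ sign changes. Likewise, by (9), $u_2$ has at least $\Lambda/(\pi\sqrt\varepsilon)-2$ sign changes whenever $d$ sweeps an interval of length $\Lambda$.

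(i) Choose $\delta=1$, so that $\ell=\sqrt\varepsilon$. By (7), $E+m\le3$, and (8) gives $|u_1-\zeta_1|\le\ell/2$ along the whole path. Therefore $N\ge T/(\pi\sqrt\varepsilon)-2$, which proves the claim.

(ii) For $\varepsilon>10^{-4}$ the claim follows from (i) after decreasing $c$. Let $\varepsilon\le10^{-4}$ and choose $\delta=\varepsilon+\sigma H$.

Call *low zones* the maximal intervals on which $\sin(s/H)\le-1/2$, and *narrow zones* those on which $\sin(s/H)\ge1/2$. Each has length $2\pi H/3$. Since $e^{-H/2}=\sigma\le\delta$, we have $1-m\le\delta$ in low zones and $m\le\delta$ in narrow zones.

A *block* consists of a low zone and the next narrow zone in the direction from $0$ to the final value $\pm T$ of $s$. It spans an interval of length $5\pi H/3$. At least $T/(2\pi H)-2\ge T/(4\pi H)$ blocks lie between $0$ and that final value.

The *crossing* of a zone is the time interval that ends at the first visit to its far endpoint and begins at the last earlier visit to its near endpoint. During a crossing, $s$ stays in the zone. Crossings of different zones are disjoint and occur in order.

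We claim that the two crossings of each block contain at least $H/(12\ell)$ sign changes of $u_1$ or of $u_2$.

*Case 1: the crossing of the low zone contains a vertex $z^k$ with $v^k\le0$.* By (7),

$$F(z^k)=t^k\le h(q^k)+3\delta.$$

By monotonicity and the convexity of $F$, all later points of the path satisfy $t\le F\le F(z^k)$. During the crossing of the narrow zone we thus have

$$E\le3\delta+h(q^k)-h(q)\le3\delta+\sigma\Big(4+\frac{5\pi H}3\Big)\le9\delta.$$

Then $E+m\le10\delta$, and (8) gives $|u_1-\zeta_1|\le\ell/2$. Hence $u_1$ has at least $2H/(3\ell)-2\ge H/(12\ell)$ sign changes during this crossing.

*Case 2: every vertex in the crossing of the low zone has $v>0$.* Along any part of a single segment, $s$ changes by at most $C_0\operatorname{diam}X=2C_0^2$. The crossing therefore contains vertices, and between the first and the last of them $s$ sweeps an interval of length at least $2\pi H/3-4C_0^2\ge H$. On this part of the path $v>0$, so $\kappa>-1/4$ by (9).

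When $\sin(s/\sqrt\varepsilon)=0$, this gives $(d-1)_+^2>3/4$, so $d>1.85$. When $\sin^2(s/\sqrt\varepsilon)=1$, inequality (11) gives $d<1.25$. These two situations alternate each time $s$ advances by $\pi\sqrt\varepsilon/2$. Thus $d$ sweeps $[1.25,1.85]$ at least $2H/(\pi\sqrt\varepsilon)-2\ge H/(2\sqrt\varepsilon)$ times. Each sweep produces at least $0.6/(\pi\sqrt\varepsilon)-2\ge1/(6\sqrt\varepsilon)$ sign changes of $u_2$. The total is at least $H/(12\varepsilon)\ge H/(12\ell)$, and the claim is proved.

Summing over the blocks, we obtain

$$2N\ge\frac T{4\pi H}\cdot\frac H{12\ell}=\frac1{48\pi\sigma\sqrt{\varepsilon\delta}}.$$

Since $\sigma=C_1\rho$ and $\delta\le\varepsilon+2C_1\rho\log(1/\rho)$, the proof is complete. $\square$

## 4 A scheme that attains the lower bounds

The upper bounds need no convex sets other than the sets $D(\bar x)$ of [12]. What changes is that the value function is linearized at the next point, and that part of the tolerance $\varepsilon$ is kept unused. We measure this part by the *reserve*

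$$\alpha(z)=1-g(z)/\varepsilon.$$

It is concave in $y$, takes values in $[0,1]$ on $W_\varepsilon$, and equals one when $y\in S(x)$.

**Proposition 3** *If $z,z'\in W_\varepsilon$ and $\|x-x'\|^2\le2\varepsilon\alpha(z)/K$, then $z$ and $z'$ both belong to $D(x')$.*

*Proof* The claim is clear for $z'$. For $w'\in S(x')$, (1) and (A2) give

$$\varphi(x)\le f(x,w')\le\varphi(x')+\nabla\varphi(x')^T(x-x')+\tfrac K2\|x-x'\|^2.$$

Adding $g(z)=\varepsilon(1-\alpha(z))$ to both sides shows that $z\in D(x')$. $\square$

Long steps thus need a large reserve. To maintain it, we use an auxiliary sequence $p^k$ that decreases the classical logarithmic barrier [8]

$$\Psi(z)=F(z)-\rho\log\alpha(z),$$

with $\Psi=+\infty$ where $\alpha\le0$. This function is lower semicontinuous on $Z$. It satisfies $\Psi\ge F$, with equality when $y\in S(x)$. The actual iterate is obtained by moving from the auxiliary point towards a lower level solution, as far as a reference level $B_k$ allows. We take either $B_k=F(z^0)$ or $B_k=F(z^k)$.

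---

**Algorithm A: Inner approximation with reserve**

**Data:** $x^0\in X$, $y^0\in S(x^0)$, $p^0=z^0$, $k\leftarrow0$.

(S.1) Set $\ell_k=\sqrt{2\varepsilon\alpha(z^k)/K}$. Let $\hat p$ minimize $\Psi(z)+\frac\rho{2\ell_k}\|z-p^k\|^2$ over $\{z\in Z:\|z-p^k\|\le\ell_k\}$. If $\|\hat p-p^k\|<\ell_k$, set $z^{k+1}=\hat p$ and stop.

(S.2) Let $p^{k+1}$ minimize $\Psi$ over $\{z\in Z:\|x-x^k\|\le\ell_k\}$. Call $x^{k+1}$ its upper level component, and choose $w\in S(x^{k+1})$.

(S.3) If $F(x^{k+1},w)\le B_k$, set $z^{k+1}=(x^{k+1},w)$. Otherwise, choose $z^{k+1}$ on the segment from $p^{k+1}$ to $(x^{k+1},w)$ with $F(z^{k+1})=B_k$.

(S.4) Set $k\leftarrow k+1$ and go to (S.1).

---

The problems in (S.1) and (S.2) are nonconvex. Algorithm A serves to prove that short inner sequences exist, and we make no claim about the cost of its iterations.

**Theorem 4.1** *Assume (A1) and (A2). Let $\varepsilon\in(0,1/2]$, $\rho\in(0,1/3]$, $x^0\in X$ and $y^0\in S(x^0)$.*

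(i) *Some inner sequence reaches a global solution of (SBP$_\varepsilon$) with $N\le\lceil K^{3/2}/\sqrt{2\varepsilon}\,\rceil$.*

(ii) *With $B_k=F(z^0)$, Algorithm A generates a level-bounded inner sequence that ends at a $\rho$-KKT point, and*

$$N\le1+\frac{5K^{5/2}}{\rho\sqrt\varepsilon}.$$

(iii) *With $B_k=F(z^k)$, Algorithm A generates a monotone inner sequence that ends at a $\rho$-KKT point, and*

$$N\le1+10K^{7/2}\min\Big\{\frac1{\varepsilon\rho},\ \frac1{\sqrt{\varepsilon\rho^3\log(1/\rho)}}\Big\}.$$

*Proof* (i) Let $(\bar x,\bar y)$ solve (SBP$_\varepsilon$). Divide the segment from $x^0$ to $\bar x$ into $N=\lceil K^{3/2}/\sqrt{2\varepsilon}\,\rceil$ equal parts. Choose $y^k\in S(x^k)$ for $0<k<N$, set $y^N=\bar y$, and apply Proposition 3.

We next establish some facts common to (ii) and (iii). By induction, $p^k$ and $z^k$ have the same upper level component, $\alpha(z^k)>0$, and

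$$\Psi(p^k)\le F(z^k)\le B_k.\tag{12}$$

This holds for $k=0$. Suppose that it holds for $k$ and that the algorithm does not stop in (S.1). Then $\hat p$ is admissible in (S.2), so

$$\Psi(p^{k+1})\le\Psi(\hat p)\le\Psi(p^k)-\frac{\rho\ell_k}2=\Psi(p^k)-\rho\sqrt{\frac{\varepsilon\alpha(z^k)}{2K}}.\tag{13}$$

In particular $F(p^{k+1})\le B_k$, so (S.3) is well defined. In its first alternative, $\Psi(p^{k+1})\le\Psi(z^{k+1})=F(z^{k+1})$ by the minimality of $p^{k+1}$. In the second, $\Psi(p^{k+1})\le B_k=F(z^{k+1})$. In both, $F(z^{k+1})\le B_k$, and $\alpha(z^{k+1})\ge\alpha(p^{k+1})>0$ by concavity. This completes the induction.

If the algorithm stops, the ball constraint in (S.1) is inactive. The optimality conditions then give (2) at $\hat p$ with $\lambda=\rho/(\varepsilon-g(\hat p))$, and moreover $F(\hat p)\le\Psi(p^k)\le B_k$. Since $\|x^{k+1}-x^k\|\le\ell_k$ at every step, Proposition 3 shows that the sequence is inner. It is level-bounded or monotone according to the choice of $B_k$.

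It remains to bound the number $M$ of iterations that do not stop. Below, indices refer to points other than the final one. Call $k$ *exact* if $k=0$ or $z^k$ comes from the first alternative in (S.3); then $\alpha(z^k)=1$. For any other index, $F(z^k)=B_{k-1}=B_k$, and $z^k$ lies at some fraction $\theta$ of the segment in (S.3). Concavity gives $\alpha(z^k)\ge(1-\theta)\alpha(p^k)+\theta$, and (A2) gives $B_k-F(p^k)\le\theta K^2$. Hence, for every index that is not exact,

$$\alpha(z^k)\ge\alpha(p^k),\qquad K^2\alpha(z^k)\ge B_k-\Psi(p^k)+\rho\log\frac1{\alpha(p^k)}.\tag{14}$$

(ii) Let $A_k=F(z^0)-\Psi(p^k)\in[0,K^2]$ and $\mu=\rho\sqrt{\varepsilon/(2K^3)}$. We have $\alpha(z^k)\ge A_k/K^2$, trivially for exact indices and by (14) otherwise. Thus (13) gives

$$A_1\ge K\mu\ge\mu^2,\qquad A_{k+1}\ge A_k+\mu\sqrt{A_k}.$$

It follows that $\sqrt{A_{k+1}}\ge\sqrt{A_k}+\mu/3$ for all $k$. Therefore $M\le3K/\mu$, which proves the claim.

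(iii) We derive two lower bounds on the reserve. The first is

$$\alpha(z^k)\ge\frac{\rho\log(1/\rho)}{2K^2}.\tag{15}$$

It is trivial for exact indices. For the others, use the first inequality in (14) if $\alpha(p^k)\ge\sqrt\rho$, noting that $\sqrt\rho\ge\rho\log(1/\rho)$. Otherwise use the second inequality together with (12).

For the second bound, let $z^*$ minimize $F$ over all of $Z$. Put $\Delta_k=\Psi(p^k)-F(z^*)\in[0,K^2]$ and $\eta=\varepsilon/(4K^2)$. We claim that

$$\alpha(z^k)\ge\frac{\eta\Delta_k}{3K^2}.\tag{16}$$

Again this is trivial for exact indices. Otherwise, let $j<k$ be the last exact index, so that $F(z^j)=B_k$. Consider $\tilde z=z^j+\eta(z^*-z^j)$. Since $g(z^j)=0$ and $\|\nabla g\|\le2K$ on $Z$, we have $\alpha(\tilde z)\ge1/2$. Also $\|\tilde x-x^j\|\le\eta K\le\ell_j$, so $\tilde z$ is admissible in (S.2) at iteration $j$. By the convexity of $F$ and (12),

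$$\Psi(p^k)\le\Psi(p^{j+1})\le\Psi(\tilde z)\le B_k-\eta\big(B_k-F(z^*)\big)+\rho\le B_k-\eta\Delta_k+\rho.$$

Now (14) gives $K^2\alpha(z^k)\ge\eta\Delta_k-\rho$, and (15) gives $2K^2\alpha(z^k)\ge\rho$. Adding the two inequalities proves (16).

Inserting (15) and (16) into (13), we obtain

$$\Delta_k-\Delta_{k+1}\ge\sqrt{\frac{\varepsilon\rho^3\log(1/\rho)}{4K^3}},\qquad\Delta_k-\Delta_{k+1}\ge\frac{\varepsilon\rho}{\sqrt{24K^5}}\sqrt{\Delta_k}.$$

The first inequality gives $M\le2K^{7/2}/\sqrt{\varepsilon\rho^3\log(1/\rho)}$ and shows that $\Delta_k>0$ whenever iteration $k$ does not stop. The second then gives $\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\varepsilon\rho/(2\sqrt{24K^5})$, so $M\le10K^{7/2}/(\varepsilon\rho)$. $\square$

The rate in Theorem 3.1 (ii) is within a factor $\sqrt2$ of the minimum in Theorem 4.1 (iii). Together with Example 1, the two theorems give the following result.

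**Corollary 1** *Fix $K$ larger than a suitable absolute constant. Let $\varepsilon\in(0,1/2]$, and let $\rho>0$ be smaller than a suitable absolute constant. Take the least number of steps of an inner sequence that ends at a $\rho$-KKT point, and maximize it over all dimensions, all instances satisfying (A1) and (A2), and all starting points with $y^0\in S(x^0)$. Up to factors depending only on $K$, the result is*

$$\frac1{\sqrt\varepsilon},\qquad\frac1{\rho\sqrt\varepsilon},\qquad\min\Big\{\frac1{\varepsilon\rho},\ \frac1{\sqrt{\varepsilon\rho^3\log(1/\rho)}}\Big\}$$

*for arbitrary, level-bounded and monotone inner sequences, respectively.*

## 5 Conclusions

Under (A1) and (A2), and in unrestricted dimension, we have determined how far the iteration count of [12] can be reduced within the class of inner approximation methods. For fixed $\varepsilon$, no descent method in this class can guarantee a $\rho$-KKT point in fewer than order $\rho^{-1}$ iterations. At high accuracy, a further factor $1/\varepsilon$ is unavoidable. Allowing increases of the objective up to its initial value reduces that factor to $1/\sqrt\varepsilon$. By Example 1, any further reduction in the dependence on $\varepsilon$ requires steps whose segments leave $W_\varepsilon$.

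The instances of Theorem 3.1 have a curved lower level feasible set, and their dimension grows like $\log(1/\rho)$. We have not determined the optimal counts for monotone methods in fixed dimension, or for quadratic problems with polyhedral constraints.

## Appendix A: A long tube in a bounded set

We prove Lemma 1 using a curve with random frequencies, in the spirit of [14].

Let $\nu_1,\dots,\nu_J$ be independent and uniform on $[1,2]$, and define

$$\gamma(s)=J^{-1/2}(\cos\nu_js,\ \sin\nu_js)_{j=1}^J\in\mathbb R^{2J},\qquad b(u)=\frac1J\sum_{j=1}^J\cos\nu_ju.$$

Then $\|\gamma\|=1$, $1\le\|\gamma'\|\le2$, $\|\gamma''\|\le4$, $\|\gamma'''\|\le8$, and

$$\|\gamma(s)-\gamma(s')\|^2=2-2b(s-s').$$

For $|u|\le\pi/2$ we have $b(u)\le\cos u$. For $u\ge\pi/2$, the expectation of $b(u)$ is $(\sin2u-\sin u)/u$. This is nonpositive on $[\pi/2,\pi]$ and less than $2/3$ beyond $\pi$. By Hoeffding's inequality, $b(u)>3/4$ has probability at most $e^{-J/288}$.

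The interval $[\pi/2,2T+4]$ has a $1/16$-net with at most $32T+66$ points, and $b$ is 2-Lipschitz. With $J=\lceil288\log(32T+67)\rceil$, a union bound provides frequencies for which $b\le7/8$ on this interval. Fix such frequencies. Then

$$\|\gamma(s)-\gamma(s')\|\ge\tfrac12\min\{1,|s-s'|\}\qquad\text{for }|s|,|s'|\le T+2.\tag{17}$$

Put $n=2J$, $R=200$, $P=R\gamma$, and

$$\Omega=\{P(s)+\xi:\ |s|<T+2,\ \xi^TP'(s)=0,\ \|\xi\|<3\}.$$

We first check that a point $q\in\Omega$ determines $s$. Two possible values $s,s'$ satisfy $\|P(s)-P(s')\|<6$, so $|s-s'|<12/R$ by (17). Both are zeros of $\Phi(u)=(P(u)-q)^TP'(u)$. Between them $\|P(u)-q\|\le27$, and hence

$$\Phi'(u)=\|P'(u)\|^2+(P(u)-q)^TP''(u)\ge R^2-108R>0.$$

Thus $s=s'$. By the implicit function theorem, $\Omega$ is open and $s$ is a smooth function of $q$. With $d(q)=\|q-P(s(q))\|^2$, we get

$$\nabla s=\frac{P'(s)}{\|P'(s)\|^2+(P(s)-q)^TP''(s)},\qquad\nabla d=2(q-P(s)).$$

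The denominator lies between $R^2-12R$ and $4R^2+12R$. This gives (ii) and the gradient bounds in (i). Differentiating once more and using the bounds on $\gamma',\gamma'',\gamma'''$ gives absolute bounds on the operator norms of the Hessians.

Finally, $Q'$ is the continuous image of the compact set

$$\{(s,\xi):|s|\le T+1,\ \xi^TP'(s)=0,\ \|\xi\|^2\le5\},$$

and it contains $q^0=P(0)$. Since $\|q\|<R+3$ on $\Omega$ and $n=O(\log T)$, a large absolute $C_0$ meets all the requirements. $\square$
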